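# Coherence Thresholds for the Gradient-Enhanced Recovery of Sparse Trigonometric Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far derivative data relax the coherence condition $\mu<1/(2s-1)$ for recovering an $s$-sparse trigonometric polynomial from arbitrary sampling points. Xu and Zhou proved that gradients reduce the coherence, by a factor $1-O(1/(dq^2))$ for frequencies in $[-q,q]^d$. We first show that, with full gradients on this cube, their $\ell_1$ program succeeds if $\mu<1/(1+2\lambda(s-1))$, where $\lambda=2q/(2q+1)$ is independent of the dimension. We next consider exact derivatives up to order $m$ along one direction that separates the $M$ candidate frequencies. For $s\ge m+1$, a search through $\binom{M}{m+1}$ weighted $\ell_1$ programs succeeds if $\mu<(m+2)/(4s-m-2)$. For such data, no decoder has a larger worst-case threshold when $2s/(m+2)$ is an integer at least $2$. Finally, for normalized columns, separating directions and $N$ uniform random points, we prove that gradients almost surely decrease the restricted isometry constant of every order $2\le s\le\min\{N,M\}$. This confirms a conjecture of Xu and Zhou.

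**AMS subject classifications:** 65D15, 41A10, 41A63

**Key words:** Gradient-enhanced $\ell_1$ minimization, sparse Hermite interpolation, mutual incoherence, null space property, restricted isometry property.

## 1 Introduction

Compressed sensing reconstructs a sparse expansion from few samples. Derivatives are often available at the same points, for instance from adjoint solvers in uncertainty quantification or as data in Hermite interpolation. In this work we ask how much additional sparsity they allow for trigonometric polynomials, uniformly over the support and the coefficients. We start with some background.

### 1.1 Compressed sensing

Let $A$ be a matrix with nonzero columns, and let $A_0$ be $A$ with its columns scaled to unit length. The coherence $\mu(A)$ is the largest modulus of an off-diagonal entry of $A_0^*A_0$. The restricted isometry (RIP) constant $\delta_s(A)$ is the least $\delta$ such that
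$$(1-\delta)\|x\|_2^2\le\|A_0x\|_2^2\le(1+\delta)\|x\|_2^2$$
for all $s$-sparse $x$. In particular, $\delta_2(A)=\mu(A)$. If
$$\mu(A)<\frac1{2s-1},\tag{1.1}$$
then $\ell_1$ minimization recovers every $s$-sparse $x$ from $A_0x$ [6, 8, 9].

### 1.2 The recovery of sparse trigonometric polynomials

Let $\Gamma\subset\mathbb Z^d$ have $M\ge2$ elements. For $s\le M$, let $\Pi_s(\Gamma)$ consist of the polynomials $f(z)=\sum_{k\in\Gamma}c_ke^{ik\cdot z}$ with at most $s$ nonzero complex coefficients. Given a set $\Xi\subset[-\pi,\pi)^d$ of $N$ points, we write
$$\Phi=[e^{ik\cdot z}]_{z\in\Xi,\,k\in\Gamma},\qquad \mu=\mu(\Phi).$$
A matrix of directions $V=(v_1,\dots,v_r)\in\mathbb R^{d\times r}$ is *admissible* if $k\mapsto V^Tk$ is injective on $\Gamma$. Let $\tilde\Phi$ map the coefficients of $f$ to the values of $f,D_{v_1}f,\dots,D_{v_r}f$ on $\Xi$. For a target with coefficient vector $c^0$, the gradient-enhanced program is
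$$\operatorname{argmin}\|c\|_1\quad\text{subject to}\quad\tilde\Phi c=\tilde\Phi c^0.\tag{1.2}$$

**Theorem 1.1** (Xu and Zhou [15, Theorem 2.1]). *Let $V$ be admissible. Put $\Delta=\min_{k\ne l}\|V^T(k-l)\|_\infty$ and $R_p=\max_k\|V^Tk\|_p$, where $k,l\in\Gamma$. Then*
$$\mu(\tilde\Phi)\le\lambda_0\,\mu,\qquad \lambda_0=\Big(1-\frac{\Delta^2}{(1+R_\infty^2)(1+R_2^2)}\Big)^{1/2}.$$

Through (1.1), this gives the recovery condition $1/\mu>\lambda_0(2s-1)$. For $\Gamma=[-q,q]^d\cap\mathbb Z^d$ and $V=\alpha I$, the best $\alpha$ yields $\lambda_0^2=1-(1+\sqrt d)^{-2}q^{-2}$. (Corollary 2.2 of [15] prints $q$ in place of $q^2$; Remark 2.2 below shows that the square is needed.)

### 1.3 Our contribution

We consider two problems.

- **Problem A.** Recover $f\in\Pi_s(\Gamma)$ from $f,D_{v_1}f,\dots,D_{v_r}f$ on $\Xi$, where $V$ is admissible. This is Problem 1 of [15].
- **Problem B.** Recover $f\in\Pi_s(\Gamma)$ from $f,D_vf,\dots,D_v^mf$ on $\Xi$, where the single direction $v$ is admissible.

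The data of Problem A always contain those of Problem B with $m=1$. Indeed, every $v$ in the span of $V$ outside finitely many proper subspaces is admissible.

The following table compares the recovery conditions for arbitrary $\Xi$. The second and third rows concern $\Gamma=[-q,q]^d\cap\mathbb Z^d$. The others hold for every $\Gamma$.

| Data | Decoder | It suffices that $1/\mu$ exceed |
|---|---|---|
| function values | $\ell_1$ | $2s-1$ |
| full gradient [15] | $\ell_1$, normalized columns | $(2s-1)\sqrt{1-\frac1{(1+\sqrt d)^2q^2}}$ |
| full gradient (Corollary 2.1) | program (1.2) | $1+(2s-2)\frac{2q}{2q+1}$ |
| Problem A, $s\ge2$ (Corollary 3.1) | $\binom M2$ weighted programs | $\frac{4s}{3}-1$ |
| Problem B, $s\ge m+1$ (Corollary 3.1) | $\binom M{m+1}$ weighted programs | $\frac{4s}{m+2}-1$ |

The gain in Theorem 1.1 vanishes as $q$ or $d$ grows. The last two rows multiply the classical sparsity level $(1+1/\mu)/2$ by $3/2$ and by $(m+2)/2$, whatever the degree and the dimension. For Problem B this is optimal among all decoders when $2s/(m+2)$ is an integer at least $2$ (Proposition 5.2). For random points, the same argument divides the usual bound on the number of points by a factor of order $m$ (Corollary 3.2).

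We also extend the strict decrease in Theorem 1.1 from $\delta_2$ to every $\delta_s$ with $2\le s\le\min\{N,M\}$, almost surely for uniform random points (Theorem 4.1). Such a decrease was conjectured in [15, Section 5].

### 1.4 Related work

The closest work is [15]. For polynomial chaos expansions, Peng, Hampton and Doostan [12] and Guo, Narayan and Zhou [10] compare coherence parameters and null spaces with and without gradients. Adcock and Sui [1], who also treat the Fourier basis, obtain error bounds in a stronger norm at the same sample complexity.

The data in Problem B can be viewed as measurements of $m+1$ jointly sparse vectors. The uniqueness condition for general jointly sparse vectors requires $2s<N+m+1$ [5], so it cannot give Corollary 3.2. The Khatri–Rao bound of Sidiropoulos and Bro [13] also applies, and gives an additive gain of $m$ in the Kruskal rank. Our gains are multiplicative.

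Adapting $\ell_1$ weights to the signal is a familiar idea [3]. The constant $3/2=2/(4/3)$ was suggested by the maximal projection constant $4/3$ of real normed planes [4]. It is attained by the hexagonal norm, which is our weight for $m=1$.

### 1.5 Organization

Section 2 analyzes program (1.2), and Section 3 treats Problem B. Section 4 compares RIP constants. Extremal examples are given in Section 5, followed by concluding remarks in Section 6.

## 2 Coherence analysis for Problem A

### 2.1 Preliminary results

Products of vectors indexed by $\Gamma$ are taken entrywise, and $x_T$ is $x$ with its entries outside $T$ set to zero. The next two lemmas are standard [7, 9].

**Lemma 2.1.** *If $x\in\ker\Phi$, then $\|x\|_\infty\le\frac{\mu}{1+\mu}\|x\|_1$.*

*Proof.* Row $k$ of $\Phi^*\Phi x=0$ gives $|x_k|\le\mu(\|x\|_1-|x_k|)$. □

**Lemma 2.2.** *Let $w$ be a positive vector and $\rho<1/2$. Suppose that $\|wh_T\|_1\le\rho\|wh\|_1$ for all $h\in\ker A$. Then every minimizer $c^\#$ of $\|wc\|_1$ subject to $Ac=Ac^0$ satisfies*
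$$\|w(c^\#-c^0)\|_1\le\frac{2\|wc^0_{T^c}\|_1}{1-2\rho}.$$

*Proof.* Put $h=c^\#-c^0$. Minimality and the triangle inequality give $\|wh_{T^c}\|_1\le\|wh_T\|_1+2\|wc^0_{T^c}\|_1$. Hence $\|wh\|_1\le2\rho\|wh\|_1+2\|wc^0_{T^c}\|_1$. □

**Definition 2.1.** Let $\gamma>0$. We call $V$ *$\gamma$-separating* if, for any distinct $k,k'\in\Gamma$, there is a function $p(l)=p_0+\langle v,l\rangle$ with $v\in\operatorname{span}\{v_1,\dots,v_r\}$ such that
$$0\le p\le1\ \text{ on }\Gamma,\qquad p(k)-p(k')\ge\gamma.$$

Every admissible $V$ is $\gamma$-separating with $\gamma=\Delta/(2R_\infty)$, as the functions $\frac12\pm\langle v_j,l\rangle/(2R_\infty)$ show.

### 2.2 Coherence analysis

Write $\sigma_s(c)=\min_{\#T\le s}\|c_{T^c}\|_1$.

**Theorem 2.1.** *Let $V$ be $\gamma$-separating and put $\lambda=1/(1+\gamma)$. If*
$$\mu<\frac1{1+2\lambda(s-1)},\tag{2.1}$$
*then for every $c^0\in\mathbb C^\Gamma$, each solution $c^\#$ of (1.2) satisfies*
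$$\|c^\#-c^0\|_1\le\frac{2(1+\mu)}{1-\mu(1+2\lambda(s-1))}\,\sigma_s(c^0).$$
*In particular, (1.2) recovers every $f\in\Pi_s(\Gamma)$.*

*Proof.* Let $h\in\ker\tilde\Phi$ and $k\ne k'$, and take $p$ from Definition 2.1. Since $D_ve^{il\cdot z}=i\langle v,l\rangle e^{il\cdot z}$, both $ph$ and $(1-p)h$ lie in $\ker\Phi$. By Lemma 2.1,
$$p(k)|h_k|\le\frac{\mu}{1+\mu}\|ph\|_1,\qquad(1-p(k'))|h_{k'}|\le\frac{\mu}{1+\mu}\|(1-p)h\|_1.$$
The two norms on the right sum to $\|h\|_1$, because $0\le p\le1$. Adding the inequalities gives
$$(1+\gamma)\min\{|h_k|,|h_{k'}|\}\le\frac{\mu}{1+\mu}\|h\|_1.$$
So all entries of $h$, with at most one exception, have modulus at most $\frac{\lambda\mu}{1+\mu}\|h\|_1$. Lemma 2.1 bounds the exception. For $\#T\le s$ we obtain
$$\|h_T\|_1\le\frac{\mu(1+\lambda(s-1))}{1+\mu}\|h\|_1.$$
The constant is less than $1/2$ by (2.1), and Lemma 2.2 with $w=1$ finishes the proof. □

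Taking $\gamma=1/(2q)$ gives a bound free of the dimension.

**Corollary 2.1.** *If $\Gamma\subset[-q,q]^d\cap\mathbb Z^d$ and $V=I$, then Theorem 2.1 holds with $\lambda=2q/(2q+1)$.*

**Remark 2.1.** Let $\gamma=\Delta/(2R_\infty)$. Since $(1+R_\infty^2)(1+R_2^2)\ge4R_\infty^2$, we have $\lambda_0\ge\sqrt{1-\gamma^2}$ for every scaling of $V$. The gain in Theorem 1.1 is thus at most quadratic in $\gamma$, while the gain in (2.1) is linear. For $s\ge2$ and $\gamma\le1/2$,
$$\frac{1+2\lambda(s-1)}{2s-1}\le1-\frac{4\gamma}9<\sqrt{1-\gamma^2},$$
so (2.1) is strictly weaker than the condition $1/\mu>\lambda_0(2s-1)$.

**Remark 2.2.** A sharper estimate of $\mu(\tilde\Phi)$ could not give Corollary 2.1 for large $q$. Let $\Gamma$ be the full cube, and let $\Xi$ be the grid of spacing $2\pi/(2q+1)$ with the origin removed. All normalized inner products of distinct columns of $\Phi$ then equal $-1/(M-1)$. For any $V$, the vectors $(1,jV^Te_1)$ with $|j|\le q$ lie in a real plane, so two of them span lines at an angle of at most $\pi/(2q+1)$. Hence
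$$\mu(\tilde\Phi)\ge\mu\cos\frac{\pi}{2q+1}=(1-O(q^{-2}))\,\mu.$$

## 3 Null space analysis for Problem B

Fix $m\ge1$ and an admissible direction $v$, so that the numbers $t_k=\langle v,k\rangle$, $k\in\Gamma$, are distinct. Let $\Phi^{(m)}$ map the coefficients of $f$ to the data of Problem B. Then
$$h\in\ker\Phi^{(m)},\ \deg p\le m\quad\Longrightarrow\quad(p(t_k)h_k)_{k\in\Gamma}\in\ker\Phi.\tag{3.1}$$

Given nodes $a=(a_1<\dots<a_{m+1})$, put $\omega_j(t)=\prod_{\nu\ne j}(t-a_\nu)$ for $1\le j\le m+1$, and $\omega_0=\omega_{m+2}=0$. Define
$$p_j=\omega_j-\omega_{j+1}\quad(0\le j\le m+1),\qquad w_a(t)=\frac12\sum_{j=0}^{m+1}|p_j(t)|.\tag{3.2}$$
Each $p_j$ has degree at most $m$. The weight $w_a$ is positive because the $\omega_j$ have no common zero. For $m=1$, $w_a(t)$ is the diameter of $\{t,a_1,a_2\}$.

For each of the $\binom M{m+1}$ choices of nodes among the $t_k$, we compute one solution of
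$$\operatorname{argmin}\sum_{k\in\Gamma}w_a(t_k)|c_k|\quad\text{subject to}\quad\Phi^{(m)}c=\Phi^{(m)}c^0,\tag{3.3}$$
and we return the sparsest vector found. We call this procedure the *weighted search*. It uses no information about the support. For fixed $m$ it consists of polynomially many convex programs.

For real $u>0$, let
$$\theta(u)=\max\Big\{\sum_k\beta_k|x_k|:\ x\in\ker\Phi,\ \|x\|_1\le1,\ 0\le\beta_k\le1,\ \sum_k\beta_k\le u\Big\}.$$
For integer $u$ this is a usual null space constant of $\Phi$. The function $\theta$ is nondecreasing, and halving $\beta$ shows that $\theta(2u)\le2\theta(u)$. The main result of this section turns a property of $\Phi$ at order $s/(m+2)$ into recovery at order $s$.

**Theorem 3.1.** *Let $v$ be admissible and $m+1\le s\le M$. Suppose that*
$$\theta\Big(\frac{s}{m+2}\Big)<\frac14.$$
*Then every $f\in\Pi_s(\Gamma)$ is determined within $\Pi_s(\Gamma)$ by the data of Problem B, and the weighted search returns its coefficients.*

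The proof rests on two lemmas. Let $I_0=(-\infty,a_1]$, $I_j=[a_j,a_{j+1}]$ for $1\le j\le m$, and $I_{m+1}=[a_{m+1},\infty)$.

**Lemma 3.1.** *If $t\in I_j$, then $|p_j(t)|=w_a(t)$.*

*Proof.* By continuity we may assume that $t$ is not a node. With $\omega(t)=\prod_\nu(t-a_\nu)$,
$$\frac{p_0}{\omega}=\frac1{a_1-t},\qquad\frac{p_\nu}{\omega}=\frac{a_{\nu+1}-a_\nu}{(t-a_\nu)(a_{\nu+1}-t)}\quad(1\le\nu\le m),\qquad\frac{p_{m+1}}{\omega}=\frac1{t-a_{m+1}}.$$
For $t\in I_j$, the quotient with index $j$ is positive and all the others are negative. Since $\sum_\nu p_\nu=0$, it follows that $|p_j(t)|=\sum_{\nu\ne j}|p_\nu(t)|$. □

**Lemma 3.2.** *Let $T\subset\Gamma$ have $n\ge m+1$ elements. There are nodes $a$ among $\{t_k:k\in T\}$ such that $w=(w_a(t_k))_{k\in\Gamma}$ satisfies*
$$\|wh_T\|_1\le2\,\theta\Big(\frac n{m+2}\Big)\|wh\|_1\qquad\text{for all }h\in\ker\Phi^{(m)}.$$

*Proof.* List $T=\{k_1,\dots,k_n\}$ in increasing order of $t_k$. Put $u=n/(m+2)$, and let $a_j$ be the value $t_{k_\nu}$ with $\nu=\lceil ju\rceil$, for $1\le j\le m+1$. These nodes are distinct. This is clear if $u\ge1$, and otherwise $n=m+1$ and $\lceil ju\rceil=j$.

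For $0\le j\le m+1$ and $1\le\nu\le n$, let $\beta_{j\nu}$ be the length of $[\nu-1,\nu]\cap[ju,(j+1)u]$. Then
$$\sum_j\beta_{j\nu}=1,\qquad\sum_\nu\beta_{j\nu}=u.$$
If $\beta_{j\nu}>0$, then $\lceil ju\rceil\le\nu\le\lceil(j+1)u\rceil$, so $t_{k_\nu}\in I_j$. Using Lemma 3.1, then (3.1), and finally (3.2), we get
$$\|wh_T\|_1=\sum_{j}\sum_{\nu}\beta_{j\nu}\,|p_j(t_{k_\nu})h_{k_\nu}|\le\theta(u)\sum_j\sum_{k\in\Gamma}|p_j(t_k)h_k|=2\theta(u)\|wh\|_1.\qquad\square$$

*Proof of Theorem 3.1.* Choose a set $T$ of size $s$ containing the support of $c^0$. By Lemmas 3.2 and 2.2, one of the programs (3.3) has $c^0$ as its unique solution.

It remains to show that no other $s$-sparse vector $c$ is feasible. Put $h=c-c^0$, and apply Lemma 3.2 to $T\cup\operatorname{supp}c$, which has between $s$ and $2s$ elements. With the resulting weights,
$$\|wh\|_1\le2\theta\Big(\frac{2s}{m+2}\Big)\|wh\|_1\le4\theta\Big(\frac s{m+2}\Big)\|wh\|_1.$$
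This forces $h=0$. Hence $c^0$ is the unique sparsest vector found. □

**Corollary 3.1.** *Let $v$ be admissible and $m+1\le s\le M$. For arbitrary sampling points, the weighted search recovers every $f\in\Pi_s(\Gamma)$ if*
$$\mu<\frac{m+2}{4s-m-2},\qquad\text{that is,}\qquad s<\frac{m+2}4\Big(1+\frac1\mu\Big).\tag{3.4}$$
*In Problem A, the condition $\mu<3/(4s-3)$ therefore suffices for every admissible $V$ and $2\le s\le M$.*

*Proof.* Lemma 2.1 gives $\theta(u)\le u\mu/(1+\mu)$. □

For example, let $\Gamma=[-q,q]^d\cap\mathbb Z^d$ with $d\ge2$, and let $N>2q+1$ be prime. Xu's points $2\pi(j,j^2,\dots,j^d)/N$, $1\le j\le N$, satisfy $\mu\le(d-1)/\sqrt N$ [14]. Condition (1.1) then holds for $N>(d-1)^2(2s-1)^2$, whereas (3.4) holds for $N>(d-1)^2\big(\frac{4s}{m+2}-1\big)^2$.

**Corollary 3.2.** *Let $v$ be admissible, $m+1\le s\le M$ and $n=\lceil s/(m+2)\rceil$. The conclusion of Theorem 3.1 holds if $\delta_{2n}(\Phi)<1/5$. For independent uniform points, it holds with probability at least $1-\epsilon$ if*
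$$N\ge C\,n\big(\log^2(2n)\log(2M)+\log(2/\epsilon)\big),\tag{3.5}$$
*where $C$ is a universal constant.*

*Proof.* The first step is the usual argument [7, Chapter 6]. Let $x\in\ker\Phi$ and $\delta=\delta_{2n}(\Phi)$. Split $\Gamma$ into consecutive blocks $S_0,S_1,\dots$ of size $n$, the last possibly smaller, in decreasing order of $|x_k|$. From $\Phi x_{S_0}=-\sum_{j\ge1}\Phi x_{S_j}$ we get
$$(1-\delta)\|x_{S_0}\|_2\le\delta\sum_{j\ge1}\|x_{S_j}\|_2\le\frac{\delta}{\sqrt n}\|x\|_1.$$
Thus $\theta(n)\le\delta/(1-\delta)<1/4$.

For an orthonormal system bounded by $1$ and sampled independently from its orthogonality measure, (3.5) implies $\delta_{2n}\le1/6$ with probability at least $1-\epsilon$ [2, Theorem 2.3]. This gives the second statement. □

When $M\ge2s$, uniqueness requires $(m+1)N\ge2s$. So (3.5) is then optimal up to logarithmic factors.

## 4 RIP analysis for Problem A

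Recall that RIP constants refer to normalized columns. Since $\delta_s(\Phi)\ge1$ for $N<s\le M$, the relevant orders are $s\le N$.

**Theorem 4.1.** *For all $\Xi$, $V$ and $s$, we have $\delta_s(\tilde\Phi)\le\delta_s(\Phi)$. If $V$ is admissible, $2\le s\le\min\{N,M\}$, and the points are independent and uniform on $[-\pi,\pi)^d$, then almost surely*
$$\delta_s(\tilde\Phi)<\delta_s(\Phi).$$

The first assertion is an instance of Schur's inequality for Hadamard products [11, Chapter 5]. The strict inequality needs the following lemma.

**Lemma 4.1.** *Let $S\subset\Gamma$ have $s\le N$ elements, and let $\Phi_S$ consist of the corresponding columns. For independent uniform points, $G_S=N^{-1}\Phi_S^*\Phi_S$ almost surely has distinct eigenvalues.*

*Proof.* The discriminant of the characteristic polynomial of $G_S$ is a trigonometric polynomial in the sampling points. It suffices to show that it is not identically zero.

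Choose $v$ with distinct $t_k=\langle v,k\rangle$, and take the points $j\varepsilon v$, $0\le j<N$. Each $p\times p$ minor of $\Phi_S$ is an alternating polynomial in $p$ of the numbers $e^{i\varepsilon t_k}$. It is therefore $O(\varepsilon^{p(p-1)/2})$ as $\varepsilon\to0$. The minors from the first $p$ rows are Vandermonde determinants and have exactly this order.

Let $\eta_1\ge\dots\ge\eta_s\ge0$ be the eigenvalues of $G_S$. By the Cauchy–Binet formula, their $p$th elementary symmetric function has exact order $\varepsilon^{p(p-1)}$. This function lies between $\eta_1\cdots\eta_p$ and $\binom sp\eta_1\cdots\eta_p$. Hence $\eta_p$ has exact order $\varepsilon^{2(p-1)}$, and the eigenvalues are distinct for small $\varepsilon$. □

*Proof of Theorem 4.1.* Let $u_k=(u_{k,0},\dots,u_{k,r})$ be the unit vector along $(1,V^Tk)$, and put $x^{(j)}=(x_ku_{k,j})_{k\in\Gamma}$. The normalized matrices $\Phi_0$ and $\tilde\Phi_0$ satisfy
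$$\|\tilde\Phi_0x\|_2^2=\sum_{j=0}^r\|\Phi_0x^{(j)}\|_2^2,\qquad\|x\|_2^2=\sum_{j=0}^r\|x^{(j)}\|_2^2.\tag{4.1}$$
Each $x^{(j)}$ is supported in the support of $x$, which proves the first assertion.

By Lemma 4.1, we may now assume that $G_S$ has distinct eigenvalues for every $S$ of size $s$. Then $\delta:=\delta_s(\Phi)>0$. Suppose that $\delta_s(\tilde\Phi)=\delta$. There is then a unit vector $x$, supported in some such $S$, with $\|\tilde\Phi_0x\|_2^2=1\pm\delta$.

The spectrum of $G_S$ lies in $[1-\delta,1+\delta]$, so (4.1) places all the $x^{(j)}$ in the same eigenspace of $G_S$. This eigenspace is a line. Hence the matrix with rows $x_ku_k^T$ has rank one. By admissibility no two $u_k$ are parallel, so $x$ has only one nonzero entry. But then $\|\tilde\Phi_0x\|_2=1$, a contradiction. □

## 5 Extremal examples

Both examples use the following phases.

**Lemma 5.1.** *Let $n\ge2$ and $0<\mu_0<1/(n-1)$. There is $\phi\in(0,2\pi/n)$ such that a uniformly random permutation $(\zeta_1,\dots,\zeta_n)$ of $(e^{i\phi},\dots,e^{in\phi})$ satisfies $\mathbb E\,\zeta_j\bar\zeta_l=-\mu_0$ for $j\ne l$. The sum $\sigma$ of these numbers has $|\sigma|^2=n(1-(n-1)\mu_0)$.*

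*Proof.* We have $\mathbb E\,\zeta_j\bar\zeta_l=(|\sigma|^2-n)/(n(n-1))$. As $\phi$ goes from $0$ to $2\pi/n$, the quantity $|\sigma|^2$ passes continuously from $n^2$ to $0$. □

The first example shows that, over general $\Gamma$ and $V$, the constant $1/(1+\gamma)$ in Theorem 2.1 cannot be replaced by a number below $1-\gamma$. The two differ by less than $\gamma^2$. In particular, program (1.2) does not attain the uniform gain of Corollary 3.1.

**Proposition 5.1.** *Let $s,n$ be integers with $s/2<n<s$. Put $\gamma=(s-n)/(s-1)$ and let $\varepsilon>0$. There are $\Gamma$, a $\gamma$-separating $V$, and $\Xi$ with*
$$\mu\le\frac1{1+2(1-\gamma)(s-1)}+\varepsilon$$
*for which some $s$-sparse $c^0$ is not the unique solution of (1.2).*

*Proof.* The displayed fraction equals $\mu_0=1/(2n-1)$. Note that $\gamma\le1/2$.

Fix a large integer $L$. We use as labels the elements of $T=\{1,\dots,s\}$ and the $K=\binom sn2^L$ pairs $(B,b)$, where $B\subset T$, $\#B=n$ and $b\in\{0,1\}^L$. Put $y_{B,b}=(\mathbf 1_B,b)$, and let $y_j$ be the average of $y_{B,b}$ over the pairs with $j\in B$. Thus $y_j$ has entry $1$ in position $j$, entries $1-\gamma$ in the other positions of $T$, and entries $1/2$ in the last $L$ positions.

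These vectors lie in $[0,1]^{s+L}$, and any two differ by at least $\gamma$ in some coordinate. Let $\Gamma=\{e_l\}$ be the standard basis of $\mathbb Z^{s+K}$, indexed by the labels, and define $V$ by $V^Te_l=y_l$. Then $V$ is $\gamma$-separating.

Take $(\zeta_j)_{j\in T}$ from Lemma 5.1, applied with $s$ and $\mu_0$. Put $F_B=n^{-1}\sum_{j\in B}\zeta_j$. Choose $\eta_B\in\mathbb C$, as a function of $F_B$, with $|F_B\pm\eta_B|=1$. Independently, draw uniform signs $\tau_B$ and a vector $\xi$ uniform among those in $\{0,1\}^L$ with at least two ones. Define the unimodular numbers
$$\zeta_{B,b}=F_B+\tau_B(-1)^{\xi\cdot b}\eta_B.$$
The function $b\mapsto(-1)^{\xi\cdot b}$ is orthogonal to all affine functions of $b$. Also, each $j\in T$ belongs to $B$ for exactly $Kn/s$ pairs. Therefore, for every outcome,
$$\frac sK\sum_{B,b}\zeta_{B,b}\,(1,y_{B,b})=\frac sK\sum_{B,b}F_B\,(1,y_{B,b})=\sum_{j\in T}\zeta_j\,(1,y_j).\tag{5.1}$$

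We next bound the correlations. The mean $\mathbb E\,\zeta_j\bar F_B$ equals $(1-(n-1)\mu_0)/n=\mu_0$ if $j\in B$, and $-\mu_0$ otherwise. Averaging gives $|\mathbb E\,F_{B'}\bar F_B|\le\mu_0$. The terms containing $\eta_B$ contribute only between labels $(B,b)$ and $(B,b')$ with the same $B$. For $b\ne b'$, their contribution has modulus at most
$$|\mathbb E(-1)^{\xi\cdot(b+b')}|\le\frac{L+1}{2^L-L-1}\le\varepsilon.$$

For each outcome of this finite uniform probability space, take the sampling point $z$ with $e^{iz_l}=\zeta_l$. Repeated points can be separated by adding a constant to all coordinates of a point, which only multiplies its rows by a phase. We obtain $\mu\le\mu_0+\varepsilon$. By (5.1), the vectors $c^0=\mathbf 1_T$ and $(s/K)\mathbf 1_{T^c}$ give the same data, and both have $\ell_1$ norm $s$. □

The second example shows that no decoder for Problem B can improve (3.4), even on cubes.

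**Proposition 5.2.** *Let $m,q\ge1$ and $n\ge2$ be integers, let $2s=(m+2)n$, and let $\varepsilon>0$. For some $d$ and $\Gamma=[-q,q]^d\cap\mathbb Z^d$, there are an admissible $v$ and a set $\Xi$ with*
$$\mu\le\frac{m+2}{4s-m-2}+\varepsilon$$
*such that two different elements of $\Pi_s(\Gamma)$ have the same data in Problem B.*

*Proof.* The displayed fraction equals $\mu_0=1/(2n-1)$.

*Step 1: phases.* Split $\{1,\dots,2s\}$ into blocks $B_0,\dots,B_{m+1}$ of size $n$. Take $\phi$ and $\sigma$ from Lemma 5.1. Let $X\subset\mathbb R^{2s}$ consist of the vectors whose restriction to each block is a permutation of $(\phi,\dots,n\phi)$. For $\alpha\ne\beta$, the mean of $e^{i(x_\alpha-x_\beta)}$ over $X$ is $-\mu_0$ within a block and $|\sigma|^2/n^2=\mu_0$ across blocks.

For $\alpha\in B_\nu$, put $b_\alpha=(-1)^\nu\binom{m+1}\nu$ and $t^0_\alpha=\nu$. Define
$$F(t,x)=\Big(\sum_\alpha b_\alpha t_\alpha^{\,j}e^{ix_\alpha}\Big)_{j=0}^m\in\mathbb C^{m+1}.$$
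For $x\in X$ we have $F(t^0,x)=0$. Indeed, all block sums equal $\sigma$, and the $(m+1)$st finite difference annihilates polynomials of degree at most $m$.

At these points, the real derivative of $F$ in $x$ is onto $\mathbb C^{m+1}$. Each block contains $e^{i\phi}$ and $e^{2i\phi}$, which are linearly independent over $\mathbb R$, so the block sums can be varied freely. Moreover, the matrix $[\nu^j]$ has rank $m+1$. By the implicit function theorem, for $t$ near $t^0$ each $x\in X$ has a perturbation $x'$ with $F(t,x')=0$, and $x'\to x$ as $t\to t^0$.

*Step 2: frequencies and points.* Let $d=2s+2^{2s}$, with the last coordinates indexed by $\tau\in\{\pm1\}^{2s}$. Put
$$k_\alpha=\big(e_\alpha,(q\tau_\alpha)_\tau\big)\in\Gamma.$$
Choose $v$ close to $(t^0,0)$ with rationally independent coordinates. Then $v$ is admissible, and $t_\alpha=\langle v,k_\alpha\rangle$ is close to $t^0_\alpha$.

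Fix an integer $P>8sq^2$. Let $H$ be the group of $y\in\frac{2\pi}P\mathbb Z^d$, modulo $2\pi$, such that $(k_\alpha-k_1)\cdot y\equiv0$ for all $\alpha$. Set
$$\Xi=\{(x',0)+y:\ x\in X,\ y\in H\}\pmod{2\pi}.$$
Since $\sigma\ne0$, no two elements of $X$ differ by a constant vector modulo $2\pi$. The same holds after a small perturbation, so the listed points are distinct.

The polynomial $g(z)=\sum_\alpha b_\alpha e^{ik_\alpha\cdot z}$ satisfies
$$D_v^jg\big((x',0)+y\big)=i^je^{ik_1\cdot y}F(t,x')_j=0,\qquad0\le j\le m.$$
It has $2s$ terms, so it is the difference of two distinct elements of $\Pi_s(\Gamma)$ with equal data.

*Step 3: coherence.* Let $l\in[-2q,2q]^d\cap\mathbb Z^d$ be nonzero. By orthogonality of characters, the mean of $e^{il\cdot y}$ over $H$ vanishes unless
$$l\equiv\sum_\alpha n_\alpha k_\alpha,\qquad\sum_\alpha n_\alpha\equiv0\pmod P$$
for some integers $n_\alpha$. The first $2s$ coordinates allow us to take $n_\alpha=l_\alpha$. By the size of $P$, both congruences are then equalities.

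The last coordinates now give $q\sum_\alpha|l_\alpha|\le2q$. Together with $\sum_\alpha l_\alpha=0$, this forces $l=k_\alpha-k_\beta$ for some $\alpha\ne\beta$. For such $l$, the mean of $e^{il\cdot z}$ over $\Xi$ is the mean of $e^{i(x'_\alpha-x'_\beta)}$ over $X$. Its modulus is at most $\mu_0+\varepsilon$ when $v$ is close enough to $(t^0,0)$. □

## 6 Conclusion

We have quantified the value of derivative data by working with the null space in place of pairs of columns. For program (1.2), the gain is linear in the separation $\gamma$. With a search over weights, $m$ exact derivatives along one admissible direction multiply the coherence-based sparsity level by $(m+2)/2$ in the range $s\ge m+1$, and this factor is optimal for such data. Several issues are not settled here.

- The weighted search assumes exact data and exact sparsity. Noisy data would require a stable rule for choosing among the programs.
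- The number of programs is polynomial only for fixed $m$. It would be useful to locate the nodes of Lemma 3.2 directly from the data.
- Proposition 5.1 uses a special index set, and Proposition 5.2 uses one direction. Neither determines the best threshold for full gradients on a cube.
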